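\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\riskinv}{\mathsf{R}_{\mathrm{INV}}}
\newcommand{\risklinv}{\mathsf{R}_{\mathrm{INV}}^{\ddagger}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

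\title{A Short Proof of the Minimax Rate for Inverse Risk in\\ Nonparametric Invertible Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Okuno and Imaizumi on the minimax risk of estimating a bi-Lipschitz bijection of a square together with its inverse. For the upper bound, we select a bi-Lipschitz bijection that is nearly closest to a pilot estimator. The triangle inequality bounds its error, and the Lipschitz condition passes the bound to its inverse. For the lower bound, one application of Assouad's argument treats the function and its inverse together. The proof uses no planar geometry and no approximation theorem for homeomorphisms. It gives the rate $n^{-2/(2+d)}$ in every dimension $d$, for every bi-Lipschitz constant $L>1$, and for the quadratic as well as the quartic penalty. No logarithmic factor appears when the design density is bounded away from zero.
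\end{abstract}

\section{Introduction}

\subsection{Background}

Invertible regression functions arise in calibration, where an input is recovered from a response, and in generative modeling by normalizing flows. In such problems the estimator should itself be invertible, and its inverse should be accurate. For continuous functions of one variable, invertibility amounts to strict monotonicity. For $d\ge 2$ variables there is no comparable description.

\citet{OI} introduced risks that account for invertibility and determined their minimax rate for $d=2$, up to logarithmic factors. Their estimator repairs a pilot estimator geometrically. It aligns the corners of the square by an estimated rotation and then interpolates over a mesh of quadrilaterals. Some quadrilaterals may be twisted, and their area is controlled by a result of \citet{DP} on planar bi-Lipschitz homeomorphisms. Because of the twists, the analysis needs either a quartic penalty or a bi-Lipschitz constant of at most $2^{1/4}$. Their lower bound combines an analysis of level-sets with a Varshamov--Gilbert packing. We know of no other proof of the theorem.

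Our proof is assembled from classical ideas. Choosing a nearest member of the model is the minimum distance principle \citep{Wol}. Imposing a shape constraint on an unconstrained estimator without losing its rate is studied by \citet{CFG} and \citet{Chen}. The hypercube argument is due to \citet{Ass}; see also \citet{Tsy}. Local perturbations of the identity give lower bounds for transport maps in \citet{HR} and \citet{Lal}, and \citet{LGP} perturb only the first coordinate, as we do. From \citet{OI} we take the use of a pilot estimator, the pyramid-shaped perturbations, and the pointwise comparison of forward and inverse errors. Our contribution is to show that these elementary tools suffice, so that the geometric construction can be dropped entirely.

\subsection{Problem Setting}

Let $d\ge1$ and $I:=[-1,1]$. For $L>1$, define
\[
\F(L):=\{f:I^d\to I^d \mid f \text{ is bijective, and } f,f^{-1}\text{ are $L$-Lipschitz}\},
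\qquad
\F:=\bigcup_{L>1}\F(L).
\]
We observe $n$ independent pairs $(X_i,Y_i)$ with
\[
Y_i=f_*(X_i)+\varepsilon_i,\qquad X_i\sim P_X,\qquad \varepsilon_i\sim N_d(0,\sigma^2\mathbf{I}_d),
\]
where $\varepsilon_i$ is independent of $X_i$, $\sigma>0$, and $f_*\in\F(L)$. The design $P_X$ has a density $p$ with respect to the uniform probability measure $\lambda$ on $I^d$, and $0<p\le B<\infty$.

In minimax statements, $L$ is arbitrary but fixed. The notation of \citet{OI} leaves this implicit. It is the only reading under which a minimax upper bound can hold, because the minimax risk over the union $\F$ does not tend to zero (Proposition~\ref{prop:union}).

\subsection{Analysis Framework with Inverse Risk}

We use the risks of \citet{OI}. Given an estimator $\bar f_n$, let $\bar f_n^{\ddagger}(y)$ be the preimage of $y$ if there is exactly one, and a fixed point outside $I^d$ if not. Let $\Psi$ be the set of continuous increasing functions $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The ordinary risk, the \emph{inverse risk} with penalty $\psi\in\Psi$, and the \emph{$L^2$-risk for the inverse} are
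\begin{align*}
\risk(\bar f_n,f_*)&:=\E\|\bar f_n-f_*\|_{L^2(P_X)}^2,\\
\riskinv(\bar f_n,f_*)&:=\risk(\bar f_n,f_*)+\E\,\psi\big(\|\bar f_n^{\ddagger}-f_*^{-1}\|_{L^2(P_X)}\big),\\
\risklinv(\bar f_n,f_*)&:=\E\|\bar f_n^{\ddagger}-f_*^{-1}\|_{L^2(P_X)}^2.
\end{align*}
For upper bounds we consider the set $\Psi_2$ of those $\psi\in\Psi$ that satisfy $\psi(z)\le C_\psi z^2$ on $[0,2\sqrt d]$ for some $C_\psi$. It contains both $z^2$ and $z^4$.

\subsection{Approach and Results}

For $d=2$, the theorem of \citet{OI} has three parts:
\begin{enumerate}[(a)]
\item a minimax lower bound of order $n^{-2/(2+d)}$ for $\riskinv$ with any $\psi\in\Psi$, and for $\risklinv$;
\item a matching upper bound, up to logarithmic factors, for $\riskinv$ with $\psi(z)=z^4$, given a pilot estimator that is accurate in the supremum norm;
\item the same upper bound for $\psi(z)=z^2$ and for $\risklinv$, when $L\le 2^{1/4}$.
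\end{enumerate}

The idea for (b) and (c) is to select an invertible function instead of building one. Let $\hat f_n\in\F$ be closest to the pilot $\tilde f_n$, up to a tolerance $1/n$. The true function is one of the candidates, so
\[
\|\hat f_n-f_*\|_{L^\infty}\le 2\|\tilde f_n-f_*\|_{L^\infty}+\frac1n,
\qquad\text{and}\qquad
\|\hat f_n^{-1}-f_*^{-1}\|_{L^\infty}\le L\|\hat f_n-f_*\|_{L^\infty}
\]
because $f_*^{-1}$ is $L$-Lipschitz. There is no set of non-invertible points whose area must be estimated.

Theorem~\ref{thm:lower} proves (a). Theorem~\ref{thm:pilot} and Corollary~\ref{cor:upper} prove (b) and (c), with our estimators in place of the original one. All three hold for every $d$ and $L$. Selecting in $L^2$ also removes the logarithm (Theorem~\ref{thm:upper}): if $p$ is bounded away from zero and $\psi\in\Psi_2$, then
\begin{equation}\label{eq:main}
\inf_{\bar f_n}\sup_{f_*\in\F(L)}\riskinv(\bar f_n,f_*)
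\;\asymp\;
\inf_{\bar f_n}\sup_{f_*\in\F(L)}\risklinv(\bar f_n,f_*)
\;\asymp\; n^{-2/(2+d)},
\end{equation}
where $\asymp$ hides constant factors only and no pilot is assumed.

\subsection{Symbols and Notations}

We write $|\cdot|$ for the Euclidean norm, $e_1$ for the first coordinate vector, and $\id$ for the identity. For a vector-valued $f$, $\|f\|_{L^2(\mu)}^2:=\int|f|^2\diff\mu$. The norms $\|\cdot\|_{L^2}$ and $\|\cdot\|_{L^\infty}$ refer to $\lambda$. The law of the sample under $f_*=f$ is $\Prob_f$. Estimators are jointly measurable in the sample and the argument. For $m\in\mathbb N$, the \emph{$m$-grid} consists of the $m^d$ disjoint open cubes of side $2/m$ that fill $I^d$ up to a null set. The constants $c,C>0$ may change from line to line. They depend only on $d,L,\sigma,B,C_\psi$ and, where it is assumed, a lower bound on $p$.

\subsection{Organization}

Section~\ref{sec:residual} compares forward and inverse errors. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:support}--\ref{app:upper} contain the complete proofs of these bounds. Appendix~\ref{app:supp} proves two supplementary propositions on which the bounds do not depend.

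\section{Residual Bound on Invertible Function}\label{sec:residual}

The distance from $x$ to $f^{-1}(y)$ is comparable to the residual $|f(x)-y|$. Both of our bounds rest on this observation.

\begin{lemma}\label{lem:residual}
Let $f\in\F(L)$.
\begin{enumerate}[(i)]
\item $L^{-1}|f(x)-y|\le|x-f^{-1}(y)|\le L|f(x)-y|$ for all $x,y\in I^d$.
\item $\|g^{-1}-f^{-1}\|_{L^\infty}\le L\|g-f\|_{L^\infty}$ for all $g\in\F$.
\item $\|g^{-1}-f^{-1}\|_{L^2}^2\le L^{2+d}\|g-f\|_{L^2}^2$ for all $g\in\F(L)$.
\end{enumerate}
\end{lemma}

\noindent
The Lipschitz constants of $g$ do not enter (ii). This will allow an estimator that does not know $L$.

\section{Lower Bound Analysis}\label{sec:lower}

\subsection{Minimax Lower Bound of the Inverse Risk}

\begin{theorem}\label{thm:lower}
Let $\psi\in\Psi$, and let $\risk'$ be any of $\risk$, $\riskinv$ and $\risklinv$. For all $n\ge1$,
\[
\inf_{\bar f_n}\sup_{f_*\in\F(L)}\risk'(\bar f_n,f_*)\ge c\,n^{-2/(2+d)}.
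\]
\end{theorem}

\noindent
The infimum ranges over all estimators, invertible or not. The proof is in Appendix~\ref{app:lower}.

\subsection{Proof Outline: Construction of Subset of \texorpdfstring{$\F(L)$}{F(L)}}\label{sec:construction}

Let $A_1,\dots,A_K\subset I^d$ be disjoint Borel sets. Suppose that $g\in\F$ maps each $A_j$ onto itself and fixes all other points. For $\theta\in\{0,1\}^K$, define
\begin{equation}\label{eq:switch}
f_\theta:=g\ \text{ on }\ U_\theta:=\bigcup_{j:\,\theta_j=1}A_j,
\qquad
f_\theta:=\id\ \text{ elsewhere}.
\end{equation}
Then $f_\theta$ is a bijection, and $f_\theta^{-1}$ is obtained from $g^{-1}$ by the same rule. Assouad's argument therefore applies to both at once. Below, $f^{s}$ means $f$ for $s=1$ and $f^{-1}$ for $s=-1$.

\begin{lemma}\label{lem:assouad}
Suppose that $n\int_{A_j}|g-\id|^2\diff P_X\le\sigma^2$ for every $j$. Then, for $s=\pm1$ and every estimator $T:I^d\to\R^d$,
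\[
\max_\theta\,\E_{f_\theta}\|T-f_\theta^{s}\|_{L^2(P_X)}^2\ge\frac18\|g^{s}-\id\|_{L^2(P_X)}^2.
\]
\end{lemma}

We take the $A_j$ to be the cubes of the $m$-grid, and set
\begin{equation}\label{eq:bump}
g(x):=x+a\,\phi(x)\,e_1,\qquad
\phi(x):=\dist\Big(x,\R^d\setminus\bigcup_jA_j\Big),\qquad
a:=1-\frac1L.
\end{equation}
Only one coordinate moves, so invertibility reduces to monotonicity in one variable.

\begin{lemma}\label{lem:bump}
The map $g$ in \eqref{eq:bump} sends each $A_j$ onto itself and fixes all other points. Every $f_\theta$, and in particular $g$, belongs to $\F(L)$.
\end{lemma}

\section{Upper Bound Analysis}\label{sec:upper}

\subsection{Minimax Upper Bound of the Inverse Risk}

Throughout this section, $\psi\in\Psi_2$ and $\risk'$ is either $\riskinv$ or $\risklinv$. A \emph{pilot} is an estimator $\tilde f_n:I^d\to\R^d$ that is bounded for each sample. The results of this subsection are proved in Appendix~\ref{app:upper}.

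\begin{theorem}\label{thm:pilot}
For any pilot $\tilde f_n$ there is an estimator $\hat f_n$ with values in $\F$, determined by $\tilde f_n$ and $n$ alone, such that for all $L>1$, $f_*\in\F(L)$ and $\gamma>0$,
\[
\risk'(\hat f_n,f_*)\le C\Big\{\gamma^2+n^{-2}+\Prob_{f_*}\big(\|\tilde f_n-f_*\|_{L^\infty}>\gamma\big)\Big\}.
\]
\end{theorem}

The hypothesis of \citet{OI} on the pilot reads as follows in our notation.

\begin{assumption}\label{asmp:pilot}
For some $C_0,\alpha>0$ and $\delta_n\to0$, a pilot satisfies $\Prob_{f_*}(\|\tilde f_n-f_*\|_{L^\infty}>\gamma_n)\le\delta_n$ for all large $n$, where $\gamma_n:=C_0\,n^{-1/(2+d)}(\log n)^{\alpha}$.
\end{assumption}

\noindent
Under this assumption, Theorem~\ref{thm:pilot} gives a risk of order $\gamma_n^2+\delta_n$. The bound of \citet{OI} is $n^{-2/(2+d)}(\log n)^{2\alpha+2\beta}$ for $\beta>0$, and the last step of their proof takes $\delta_n$ to be at most of this order. We thus recover their bound under the same conditions.

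With the histogram as pilot, we obtain the exact rate.

\begin{theorem}\label{thm:upper}
Let $m,n\ge1$, and let $q_m$ be the smallest $P_X$-mass of a cube of the $m$-grid. There is an estimator $\hat f_n$ with values in $\F(L)$ such that
\begin{equation}\label{eq:upper}
\sup_{f_*\in\F(L)}\risk'(\hat f_n,f_*)\le C\Big(\frac1{m^2}+\frac1{nq_m}\Big).
\end{equation}
If $p\ge b>0$ and $m=\lceil n^{1/(2+d)}\rceil$, the right-hand side is at most $Cn^{-2/(2+d)}$.
\end{theorem}

\noindent
Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. The next statement covers a density that is positive but not bounded away from zero, however slowly $\delta_n$ tends to zero.

\begin{corollary}\label{cor:upper}
If Assumption~\ref{asmp:pilot} holds uniformly over $f_*\in\F(L)$, then for all large $n$,
\[
\inf_{\bar f_n}\sup_{f_*\in\F(L)}\risk'(\bar f_n,f_*)\le C\gamma_n^2=CC_0^2\,n^{-2/(2+d)}(\log n)^{2\alpha}.
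\]
\end{corollary}

\subsection{Invertible Estimator}

Let $\G$ be $\F$ or $\F(L)$, and let $\|\cdot\|$ be the $L^\infty$- or $L^2$-norm. As a subset of the separable metric space $C(I^d,\R^d)$, the class $\G$ contains a uniformly dense sequence $g_1,g_2,\dots$, which we fix in advance. Given a pilot, define
\begin{equation}\label{eq:select}
\hat f_n:=g_{\hat k},\qquad
\hat k:=\min\Big\{k\;\Big|\;\|g_k-\tilde f_n\|<\inf_l\|g_l-\tilde f_n\|+\frac1n\Big\}.
\end{equation}
The sequence serves only to make the choice measurable.

\begin{lemma}\label{lem:select}
The rule \eqref{eq:select} defines an estimator with values in $\G$. For every sample and every $f\in\G$, it satisfies $\|\hat f_n-f\|\le2\|\tilde f_n-f\|+1/n$.
\end{lemma}

\noindent
Theorem~\ref{thm:pilot} uses $\F$ with the $L^\infty$-norm, and Theorem~\ref{thm:upper} uses $\F(L)$ with the $L^2$-norm.

\subsection{A Computable Variant}\label{sec:explicit}

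The rule \eqref{eq:select} suffices for the minimax theorem but, unlike the estimator of \citet{OI}, it is not a finite algorithm. If continuity of the estimator is not required, there is a simple algorithm as well. It resembles the approximation of volume-preserving maps by permutations of cubes \citep{Lax}.

Tile $[-1,1)^d$ by half-open cubes $Q_j$ of side $2/m$ with centers $z_j$, and proceed as follows.
\begin{enumerate}[(i)]
\item In the matrix $D_{jk}:=|\tilde f_n(z_j)-z_k|$, mark the first smallest entry of each row and of each column.
\item In the domain, cut $Q_j$ along the first coordinate into equal half-open slabs, one for each marked entry of row $j$. In the range, cut $Q_k$ likewise, with one slab for each marked entry of column $k$.
\item For each marked entry, let $\check f_n$ map its domain slab onto its range slab by a translation and a positive scaling of the first coordinate. On the null set $I^d\setminus[-1,1)^d$, put $\check f_n:=\id$.
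\end{enumerate}

\begin{proposition}\label{prop:explicit}
The map $\check f_n$ is a bijection of $I^d$. For $f_*\in\F(L)$ and $\eta:=\max_j|\tilde f_n(z_j)-f_*(z_j)|$,
\[
\max\big\{\|\check f_n-f_*\|_{L^\infty},\;L^{-1}\|\check f_n^{-1}-f_*^{-1}\|_{L^\infty}\big\}\le2\eta+3L\sqrt d/m.
\]
\end{proposition}

\noindent
With $m=\lceil n^{1/(2+d)}\rceil$, both $\check f_n$ and its inverse thus inherit the uniform accuracy of the pilot, up to a term of order $n^{-1/(2+d)}$. The construction does not use $L$. Once the pilot is evaluated at the centers, it takes $O(m^{2d})$ operations, which is $O(n)$ for $d=2$.

\section{Conclusions and Future Research Directions}\label{sec:conclusion}

The minimax rate for the inverse risk follows from a nearest-point selection, a residual bound, and Assouad's argument. None of these depends on the dimension, so the proof also covers $d\ge3$, a case left open by \citet{OI}. Two questions are not answered here.
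\begin{enumerate}[(i)]
\item The estimator \eqref{eq:select} is a homeomorphism, whereas the fast estimator of Section~\ref{sec:explicit} is discontinuous in general. It would be useful to have a fast, rate-optimal estimator that is a homeomorphism.
\item Lemma~\ref{lem:residual} relies on the Lipschitz continuity of $f_*^{-1}$. We have not determined the sharp rate under a weaker modulus of continuity.
\end{enumerate}

\appendix

\section{Supporting Lemmas}\label{app:support}

Besides the separability of $C(I^d,\R^d)$, we use two textbook facts. First, an $L$-Lipschitz map between subsets of $\R^d$ multiplies Lebesgue measure by at most $L^d$ \citep[Chapter~2]{EG}. Second, Pinsker's inequality \citep[Lemma~2.5]{Tsy} states that $\mathrm{TV}^2\le\mathrm{KL}/2$, where $\mathrm{TV}(P,P')=1-\int\min(\diff P,\diff P')$ is the total variation distance and $\mathrm{KL}$ is the Kullback--Leibler divergence. Since $\mathrm{KL}(N_d(u,\sigma^2\mathbf I_d),N_d(v,\sigma^2\mathbf I_d))=|u-v|^2/(2\sigma^2)$, it gives
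\begin{equation}\label{eq:pinsker}
\mathrm{TV}(\Prob_f,\Prob_{f'})\le\frac12
\qquad\text{whenever}\qquad
n\|f-f'\|_{L^2(P_X)}^2\le\sigma^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Part (i) is the bi-Lipschitz condition at the points $x$ and $f^{-1}(y)$. Taking $x=g^{-1}(y)$ in (i) gives
\[
|g^{-1}(y)-f^{-1}(y)|\le L\,\big|(f-g)(g^{-1}(y))\big|,
\]
which proves (ii). For (iii), square this inequality and integrate against $\lambda$. The image of $\lambda$ under $g^{-1}$ is the measure $A\mapsto\lambda(g(A))$, which is at most $L^d\lambda$.
\end{proof}

\section{Proofs for Lower Bound Analysis}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Put $\Delta_j:=\int_{A_j}|g^s-\id|^2\diff P_X$ and $\ell_j(\theta):=\int_{A_j}|T-f_\theta^s|^2\diff P_X$. Let $\theta$ and $\theta'$ differ exactly in coordinate $j$. On $A_j$, one of $f_\theta^s,f_{\theta'}^s$ equals $g^s$ and the other equals $\id$. Hence $\ell_j(\theta)+\ell_j(\theta')\ge\Delta_j/2$ for every sample. The hypothesis lets us apply \eqref{eq:pinsker} to $f_\theta$ and $f_{\theta'}$, so
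\[
\E_{f_\theta}\ell_j(\theta)+\E_{f_{\theta'}}\ell_j(\theta')
\ge\frac{\Delta_j}2\int\min(\diff\Prob_{f_\theta},\diff\Prob_{f_{\theta'}})
\ge\frac{\Delta_j}4.
\]
The average of $\E_{f_\theta}\ell_j(\theta)$ over $\theta$ is therefore at least $\Delta_j/8$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
The function $\phi$ is $1$-Lipschitz and vanishes outside the open cubes, and $a<1$. On a segment crossing $A_j$ in the direction $e_1$, the map $g$ is thus continuous and strictly increasing, and it fixes both ends. So it maps the segment bijectively onto itself, and $g(A_j)=A_j$.

Next, $f_\theta(x)=x+a\dist(x,\R^d\setminus U_\theta)\,e_1$, and the distance function is $1$-Lipschitz. The bijection $f_\theta$ therefore multiplies every distance by a factor between $1-a=1/L$ and $1+a=2-1/L\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use \eqref{eq:bump} with $m:=\lceil(Bn/\sigma^2)^{1/(2+d)}\rceil$. Since $\phi\le1/m$ and $P_X(A_j)\le Bm^{-d}$, the hypothesis of Lemma~\ref{lem:assouad} holds. We have $|g-\id|=a\phi$, and Lemma~\ref{lem:residual}(i) with $x=y$ gives $|g^{-1}-\id|\ge a\phi/L$. For $t:=1/(2dB)$,
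\[
P_X(\phi\le t/m)\le B\{1-(1-t)^d\}\le Bdt=\frac12.
\]
Hence $\|g^s-\id\|_{L^2(P_X)}^2\ge\frac12\big(\frac{at}{Lm}\big)^2\ge c\,n^{-2/(2+d)}$ for $s=\pm1$. All $f_\theta$ lie in $\F(L)$ by Lemma~\ref{lem:bump}. Lemma~\ref{lem:assouad} with $(s,T)=(1,\bar f_n)$ now bounds $\risk$, and so also $\riskinv\ge\risk$. With $(s,T)=(-1,\bar f_n^{\ddagger})$ it bounds $\risklinv$.
\end{proof}

\section{Proofs for Upper Bound Analysis}\label{app:upper}

If $\hat f_n$ is a bijection of $I^d$, then $\hat f_n^{\ddagger}=\hat f_n^{-1}$, and the forward and inverse errors are at most $2\sqrt d$ everywhere. For $\psi\in\Psi_2$, it follows that
\begin{equation}\label{eq:reduce}
\risk'(\hat f_n,f_*)\le(1+C_\psi)\,\E\Big[\|\hat f_n-f_*\|_{L^2(P_X)}^2+\|\hat f_n^{-1}-f_*^{-1}\|_{L^2(P_X)}^2\Big].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Each $\|g_k-\tilde f_n\|$ is finite. It is measurable by Fubini's theorem, the $L^\infty$-norm being the limit of the $L^r$-norms as $r\to\infty$. So $\hat k$ is well defined and measurable. By density, $\inf_l\|g_l-\tilde f_n\|\le\|f-\tilde f_n\|$ for $f\in\G$. Therefore
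\[
\|\hat f_n-f\|\le\|\hat f_n-\tilde f_n\|+\|\tilde f_n-f\|\le2\|\tilde f_n-f\|+1/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
Use \eqref{eq:select} with $\G=\F$ and the $L^\infty$-norm. On the event $\|\tilde f_n-f_*\|_{L^\infty}\le\gamma$, Lemmas~\ref{lem:select} and~\ref{lem:residual}(ii) bound both norms in \eqref{eq:reduce} by $L(2\gamma+1/n)$. Outside this event, both are at most $2\sqrt d$. Take the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with the standard bound for the histogram \citep[cf.][Chapter~4]{GKKW}. On each cube $A$ of the $m$-grid, let $\tilde f_n$ be the mean of the $Y_i$ with $X_i\in A$. Put $\tilde f_n:=0$ on cubes without observations and on the boundaries of the cubes.

Fix $x\in A$, let $N$ be the number of $X_i$ in $A$, and condition on $X_1,\dots,X_n$. If $N\ge1$, the squared bias of $\tilde f_n(x)$ is at most $4dL^2/m^2$, and its total variance is $d\sigma^2/N\le2d\sigma^2/(N+1)$. If $N=0$, the squared error is $|f_*(x)|^2\le d$. Since $N$ is binomial with parameters $n$ and $q:=P_X(A)$,
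\[
\E\frac1{N+1}=\frac{1-(1-q)^{n+1}}{(n+1)q}\le\frac1{nq_m}.
\]
Integrating over $x$ against $\lambda$ gives
\[
\E\|\tilde f_n-f_*\|_{L^2}^2\le\frac{4dL^2}{m^2}+\frac{d(1+2\sigma^2)}{nq_m}.
\]

Now use \eqref{eq:select} with $\G=\F(L)$ and the $L^2$-norm. By \eqref{eq:reduce}, the bound $p\le B$, Lemma~\ref{lem:residual}(iii) and Lemma~\ref{lem:select},
\[
\risk'(\hat f_n,f_*)\le(1+C_\psi)B(1+L^{2+d})\Big(8\,\E\|\tilde f_n-f_*\|_{L^2}^2+\frac2{n^2}\Big).
\]
This proves \eqref{eq:upper}, because $n^{-2}\le1/(nq_m)$. If $p\ge b$, then $q_m\ge bm^{-d}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
We show that an accurate pilot can exist only if every cube has enough mass. Let $a$ be as in \eqref{eq:bump}, and take $n$ so large that Assumption~\ref{asmp:pilot} applies, $\delta_n<1/4$ and $\gamma_n\le a/3$. Put $m:=\lfloor a/(3\gamma_n)\rfloor$, so that $3\gamma_n\le a/m\le6\gamma_n$.

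Let $f\in\F(L)$ be the map $f_\theta$ of Lemma~\ref{lem:bump} that perturbs a single cube, of mass $q_m$. Then $\|f-\id\|_{L^\infty}=a/m>2\gamma_n$. The event $\|\tilde f_n-\id\|_{L^\infty}\le\gamma_n$ thus has probability greater than $3/4$ under $\Prob_{\id}$ and less than $1/4$ under $\Prob_f$. By \eqref{eq:pinsker},
\[
\sigma^2<n\|f-\id\|_{L^2(P_X)}^2\le nq_m/m^2.
\]
The right-hand side of \eqref{eq:upper} is therefore at most $C(1+\sigma^{-2})m^{-2}$, and $m^{-1}\le6\gamma_n/a$.
\end{proof}

\section{Supplementary Results}\label{app:supp}

\subsection{Proof of Proposition~\ref{prop:explicit}}

Every row and every column has a marked entry. Hence the domain slabs and the range slabs each partition $[-1,1)^d$, and $\check f_n$ is a bijection.

Every point of $I^d$ is within $h:=\sqrt d/m$ of a center. Applied to $f_*(z_j)$, this shows that the minimum of row $j$ is at most $\eta+h$. Applied to $f_*^{-1}(z_k)$, it shows that the minimum of column $k$ is at most $\eta+Lh$. If $x\in Q_j$ and $y:=\check f_n(x)\in Q_k$, then the entry $(j,k)$ is marked, so
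\[
|y-f_*(x)|\le|y-z_k|+D_{jk}+\eta+|f_*(z_j)-f_*(x)|\le2\eta+3Lh.
\]
Lemma~\ref{lem:residual}(i) then gives $|\check f_n^{-1}(y)-f_*^{-1}(y)|\le L(2\eta+3Lh)$. \qed

\subsection{Necessity of a Fixed Lipschitz Constant}

\begin{proposition}\label{prop:union}
Let $d=2$ and $A:=\{x\mid1/2\le|x|<1\}$. For every $n$, the minimax values of $\risk$, $\riskinv$ and $\risklinv$ over $\F$ are at least $P_X(A)/16>0$.
\end{proposition}

\begin{proof}
Split $A$ into $K\ge4n/\sigma^2$ concentric annuli $A_j$ of equal $P_X$-mass. Choose a continuous piecewise linear function $\omega$ of the radius that vanishes at the dividing radii and outside $(1/2,1)$, and satisfies $P_X(\omega(|x|)=\pi)\ge P_X(A)/2$. In complex notation, put $g(x):=e^{\mathrm i\omega(|x|)}x$.

Each $f_\theta$ in \eqref{eq:switch} rotates by an angle that is a Lipschitz function of the radius, and so does its inverse. Hence $f_\theta\in\F$. Moreover, $n\int_{A_j}|g-\id|^2\diff P_X\le4n/K\le\sigma^2$, and $|g^{\pm1}(x)-x|=2|x|\ge1$ wherever $\omega(|x|)=\pi$. Lemma~\ref{lem:assouad} gives the claim.
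\end{proof}

\end{document}
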